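# The Fixed Point Approach to Coercive Definable Programs: Convergence Without Convexity and a Generic Linear Rate

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Saigal showed that the simplicial algorithm of Eaves and Saigal computes a stationary point of a nondifferentiable program whose constraint function has bounded level sets and is convex outside a bounded set. We replace convexity by definability in an o-minimal structure, which holds, for example, for all semialgebraic functions. For locally Lipschitz data, the unmodified algorithm then generates complete simplexes of arbitrarily small size, from every start and on every initial grid. These cluster at stationary points if the initial grid is fine enough, if a growth condition holds, or if a restart rule is added. Otherwise they can drift to infinity.

We also obtain a rate. For almost every affine perturbation of locally Lipschitz, locally definable data, every bounded run converges to a single stationary point and comes within $\delta$ of it in $O(\log(1/\delta))$ pivots. The perturbation cannot be omitted in general.

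## 1. Introduction

Our subject is the program

$$\min g_0(x) \tag{1.1}$$

$$g_i(x)\le 0,\qquad i=1,\dots,m, \tag{1.2}$$

where the $g_i:R^n\to R$ are locally Lipschitz. Write $f=g_0$ and $s=\max_{i\ge1}g_i$, with $s\equiv-1$ if $m=0$. Put $\varphi=s$ if $m\ge1$, and $\varphi=f$ if $m=0$. We call $\varphi$ *coercive* if all its level sets $\{\varphi\le t\}$ are bounded.

Saigal [18, Theorem 5.1] applied the algorithm of Eaves and Saigal [9] to this program, with $f$ piecewise linear and $s$ coercive and convex outside a bounded set. He proved that it generates complete simplexes of arbitrarily small size and computes a stationary point. He gave no rate, and counting grid points yields only $O(\delta^{-n})$ pivots to reach size $\delta$. We improve both the hypothesis and the conclusion, for the same algorithm.

First, let $\varphi$ be coercive and, outside a bounded set, either convex or definable. Then complete simplexes of arbitrarily small size are generated, for every start and every initial grid (Theorem 4.2). The run is bounded, and so clusters at stationary points, in each of three cases: the convex case; when $|\xi|\le L\varphi(x)$ for some $L$, all large $x$ and all $\xi\in\partial\varphi(x)$; and when the initial grid is fine enough. A restart rule removes these provisos (Theorem 6.1).

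Second, let the data be locally definable. For almost every affine perturbation of the data, a bounded run makes a bounded number of pivots for each halving of the grid, and it converges linearly to one stationary point (Theorem 5.1). We assume no convexity, subdifferential regularity or second order condition, and the limit need not be a minimum. Piecewise linear data need no perturbation, provided a constraint qualification holds and the labels are gradients of the pieces (Theorem 5.2). The constants depend on the problem.

The standard condition for convergence on every grid is that of Merrill [16]; see also [1, 19]. It requires the labels near a distant point $x$ to make an acute angle with $x-w$, for a fixed $w$. It is what [18] verifies, and it fails already for Rosenbrock's function. We use instead the fact that each layer of the triangulation has finitely many shapes of simplex. All the vertices of an escaping simplex can then be given the same velocity, and this velocity takes the place of $x-w$. Following a definable curve to infinity is a familiar device, as in the tangency varieties of Hà and Phạm [12]. Josz and Lai [13] treat first order methods with small steps on coercive definable functions.

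Rates for simplicial methods were obtained by Saigal [17] for smooth mappings, and by Awoniyi and Todd [2] for mappings pieced together from smooth ones. Both accelerate the algorithm and assume regularity of the solution. Among other methods, that of Davis and Jiang [5] needs $O(\log^3(1/\delta))$ evaluations near a local minimum of a generic semialgebraic function, building on [8]. Kong and Lewis [14] isolate an error bound behind such behavior and verify it at minima with a suitable active manifold; see also [15]. Gebken and Ulbrich [10] obtain superlinear rates for certain finite maxima, using higher order models. Our Theorem 3.3 proves the error bound of [14] at every stationary point of a generic definable Lipschitz function, and extends it to constraints.

Section 2 describes the algorithm, and section 3 collects facts on definable functions and proves the error bound. Section 4 treats global convergence and section 5 the rate. Section 6 discusses restarts and computation. The appendix gives four examples that show the scope and limits of the theorems.

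## 2. The Algorithm

We write $B(x,\rho)$ for the closed Euclidean ball and $\partial g$ for the generalized gradient of Clarke [4]. Define $r(x)=x-x_0$ and

$$\ell(x)=\begin{cases}\partial f(x)& s(x)<0,\\ \operatorname{hull}\,(\partial f(x)\cup\partial s(x))& s(x)=0,\\ \partial s(x)& s(x)>0.\end{cases} \tag{2.1}$$

The mapping $\ell$ is upper semicontinuous, with nonempty compact convex values. In [18] the middle line is $\partial f(x)+\partial s(x)$. Such a label is twice one of ours, which does not affect completeness as defined below.

A point $x$ is *stationary* if $0\in\ell(x)$. It is then a feasible Fritz John point or an infeasible critical point of $s$.

Fix an initial grid size $\varepsilon>0$ and a grid origin $o$, and put $h_k=2^{-k}\varepsilon$. The triangulation J3 of $R^n\times(0,\varepsilon]$ has its vertices in the *levels* $(o+h_kZ^n)\times\{h_k\}$, $k=0,1,\dots$. *Layer* $k$ consists of the simplexes whose vertices lie in levels $k$ and $k+1$. Every simplex is in a layer, and a simplex in two layers lies in their common level.

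Positions and diameters always refer to projections on $R^n$. A simplex in layer $k$ has diameter at most $\kappa h_k$, where $\kappa\ge1$ depends only on $n$. The grid is placed so that $x_0$ is interior to an $n$-simplex $\sigma_0$ of level $0$.

A vertex $v$ of level $0$ has the label $r(v)$. Every other vertex has as its label an arbitrarily chosen element of $\ell(v)$. An $n$-simplex is *complete* if the hull of its labels contains $0$. It is *$\ell$-complete* if in addition it has no vertex in level $0$.

We use only the following standard property of the algorithm with lexicographic pivoting [9, 19]. It generates an infinite *path* $\sigma_0,\sigma_1,\dots$ of distinct complete simplexes, each with affinely independent labels. Consecutive simplexes lie in a common layer and share $n$ vertices. Each step is one pivot and needs one new label.

In particular, the path can pass from layer $k-1$ to layer $k$ only through an $\ell$-complete simplex in level $k$. The next statement is essentially [18, Theorem 2.1].

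**Theorem 2.1:** A bounded path has finitely many simplexes in each layer and contains an $\ell$-complete simplex in every level $k\ge1$. All its cluster points are stationary.

**Proof:** A layer has finitely many simplexes in a bounded set. So the layer of $\sigma_j$ tends to infinity, and every level is crossed.

If $0\notin\ell(y)$, a hyperplane strictly separates $0$ from $\ell(y)$. By upper semicontinuity it separates $0$ from $\ell(v)$ for all $v$ near $y$. Thus some neighborhood of $y$ contains no $\ell$-complete simplex, and $y$ is not a cluster point. ∎

Call a stationary point $y$ *localizing* if it has a neighborhood $V$ and a constant $C$ with the following property. On any grid, a complete simplex of a layer $k\ge1$ that lies in $V$ and has affinely independent labels lies in $B(y,Ch_k)$.

**Theorem 2.2:** Suppose every stationary point is localizing, and the path lies in $B(0,R)$. Then:

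(i) Each layer $k\ge1$ contains at most $N$ simplexes of the path, where $N$ depends only on the problem and $R$.

(ii) There are a stationary point $\bar x$ and a constant $C'$ such that, for every $k$, the simplexes of the path in layer $k$ lie in $B(\bar x,C'h_k)$.

(iii) The path converges to $\bar x$, and it produces an $\ell$-complete simplex inside $B(\bar x,\delta)$ within $O(\log(1/\delta))$ pivots as $\delta\to0$.

**Proof:** Each point of $B(0,R)$ is either localizing or has a neighborhood containing no $\ell$-complete simplex. Cover the ball by finitely many of the corresponding open neighborhoods. Let $Y$ be the set of stationary points among their centers, $C$ the largest of their constants, and $\gamma$ a Lebesgue number of the cover.

Let $k\ge1$. If $\kappa h_k<\gamma$, each simplex of the path in layer $k$ lies in $B(y,Ch_k)$ for some $y\in Y$. Otherwise it lies in $B(0,R)\subset B(0,\kappa Rh_k/\gamma)$. In both cases the number of available vertices is bounded independently of $k$ and of the grid. This proves (i).

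The layer of $\sigma_j$ tends to infinity, consecutive simplexes meet, and $Y$ is finite. So all but finitely many $\sigma_j$ are associated with the same $\bar x\in Y$. Enlarging $C$ to cover the rest gives (ii) and convergence.

Finally, let $N_0$ be the number of simplexes of the path in layer $0$. The first simplex in level $k$ appears within $N_0+Nk$ pivots and lies in $B(\bar x,C'2^{-k}\varepsilon)$. ∎

## 3. Definable Functions and Nonlinear Programming

### Definable Sets

Fix an o-minimal structure on the real field. This is a family of subsets of the spaces $R^q$, called *definable*, that contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $R$ are required to be finite unions of points and intervals.

A function is definable if its graph is. It is *locally definable* if its restriction to each ball is definable. The semialgebraic sets form such a structure. In a larger one, $\exp$ is definable and all real analytic functions on $R^n$ are locally definable.

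Anything described by a first order formula in definable data is definable. This includes limits, derivatives and, by Carathéodory's theorem, convex hulls and generalized gradients. We use the following facts [6, 7].

(D1) Near an end of its interval of definition, a definable function of one variable is $C^1$, and its derivative is positive, negative or identically zero. In particular the function has a limit in $[-\infty,\infty]$.

(D2) A definable family of nonempty sets has a definable selection.

(D3) A definable subset of $R^q$ either contains a ball, or is nowhere dense, of measure zero and of dimension less than $q$. A definable map on an open set is $C^1$ off a nowhere dense definable set. If $Z\neq\emptyset$ is definable, then $\dim(\bar Z\setminus Z)<\dim Z$.

By (D3), a positive definable function on a ball is bounded away from zero on some smaller ball.

### Generalized Gradients

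Let $g$ be locally Lipschitz and definable on an open set $O$. In our applications $O$ is a ball or the exterior of a ball. Bolte, Daniilidis, Lewis and Shiota [3, Corollary 9] prove the following.

(D4) $O$ is a finite union of disjoint definable $C^1$ manifolds $M$, on each of which $g$ is $C^1$. For $x\in M$ and $\xi\in\partial g(x)$, the projection of $\xi$ on the tangent space of $M$ is the gradient of $g|M$. Moreover $g$ takes finitely many values on $\{x:0\in\partial g(x)\}$.

The next two lemmas are routine consequences.

**Lemma 3.1:** Let $v$ be a definable map from an open set into $O$. Off a nowhere dense definable set, $v$ and $g\circ v$ are $C^1$, and

$$\nabla(g\circ v)(y)=Dv(y)^T\xi\quad\text{for all }\xi\in\partial g(v(y)).$$

**Proof:** By (D3), off such a set $v$ is $C^1$ and maps a neighborhood of $y$ into a single manifold $M$. The range of $Dv(y)$ is then tangent to $M$, and (D4) applies. ∎

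**Lemma 3.2:** Let $U\subset R^n$ be an open ball.

(i) Let $\Omega\subset U\times(0,1)$ be definable, and suppose that for each $c\in U$ it contains $(c,t)$ for all small $t>0$. Let $Z\subset R^{n+1}$ be definable and nowhere dense. Then $\Omega\setminus Z$ contains $U'\times(0,t_1)$ for some open ball $U'$ and some $t_1>0$.

(ii) Let $u$ be a definable $C^1$ map on $U\times(0,t_1)$ with $u(c,t)\to0$ as $t\to0$, for each $c$. Then $t\,\partial_tu(c,t)\to0$ for each $c$. Also $D_cu(c,t)\to0$ for each $c$ outside a nowhere dense definable set.

**Proof:** (i) The length of the initial interval of $\Omega$ over $c$ is positive and definable. It is therefore bounded away from zero on a ball $U''$. Replace $Z$ by its part in $\{t>0\}$. Then $\bar Z\cap\{t=0\}$ lies in $\bar Z\setminus Z$ and has dimension less than $n$. So some point of $U''\times\{0\}$ has a neighborhood missing $Z$.

(ii) We may take $u$ scalar. All the limits exist by (D1). If $t\,\partial_tu$ had a nonzero limit, integration would make $u$ unbounded as $t\to0$.

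Suppose the limit of $\partial u/\partial c_i$ is positive for all $c$ in a ball. There are positive definable functions $\alpha(c)$, $t(c)$ with $\partial u/\partial c_i\ge\alpha(c)$ for $t<t(c)$. On a smaller ball both exceed some $\alpha_0>0$. Integrating along a fixed segment of that ball, parallel to the $i$th axis, gives

$$u(c+\tau e_i,t)-u(c,t)\ge\alpha_0\tau\quad\text{for all }t<\alpha_0.$$

This contradicts $u\to0$. Negative limits are excluded in the same way, and (D3) finishes the proof. ∎

### An Error Bound

Fix a pair $(f,s)$ and a number $\Lambda>0$. For $c\in R^n$ and $h\ge0$, call $x$ *$(c,h)$-balanced* if there are finitely many points $v_i,w_j\in B(x,h)$, vectors $\xi_i\in\partial f(v_i)$ and $\zeta_j\in\partial s(w_j)$, and weights $\lambda_i,\mu_j\ge0$ such that

$$s(v_i)\le0\le s(w_j),\qquad \sum\lambda_i=1,\qquad\sum\mu_j\le\Lambda, \tag{3.1}$$

$$\Big|\sum\lambda_i\xi_i+\sum\mu_j\zeta_j-c\Big|\le h. \tag{3.2}$$

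The list of the $w_j$ may be empty. This is an approximate Kuhn–Tucker condition for the objective $f-\langle c,\cdot\rangle$, similar to that of [11]. By Carathéodory's theorem, $n+1$ points of each kind suffice.

**Theorem 3.3:** Let $f$ and $s$ be locally Lipschitz and locally definable. Almost every $c\in R^n$ has the following property. For every $\Lambda$ and every $y\in R^n$, there are a neighborhood $V$ of $y$ and a constant $C$ such that

$$|x-y|\le Ch\quad\text{whenever }x\in V\text{ is }(c,h)\text{-balanced}. \tag{3.3}$$

**Proof:** It suffices to fix integers $\Lambda$ and $R$ and to treat the points $y\in B(0,R)$. Call $(c,y)$ *bad* if for every $\gamma\in(0,1)$ there is a $(c,h)$-balanced point $x$ with

$$0<|x-y|<\gamma,\qquad h\le\gamma|x-y|.$$

A pair that is not bad satisfies (3.3). The set of $c$ that occur in a bad pair is definable. If it is not null, it contains an open ball $U$. We assume this, and choose a definable map $y(c)$ on $U$ with $(c,y(c))$ bad.

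*Step 1: a family of balanced points.* For $0<t<1$, let $H(c,t)$ be the infimum of the $h\le t$ for which some $x$ with $|x-y(c)|=t$ is $(c,h)$-balanced. Put $H=t$ if there are none. Badness gives $\liminf_{t\to0}H/t=0$, so $H/t\to0$ by (D1).

By (D2) we can therefore choose definably, for each $c$ and all small $t$, a point $x(c,t)$ and a number $h(c,t)\le H(c,t)+t^2$ such that

$$|x(c,t)-y(c)|=t,\qquad h(c,t)=o(t),$$

together with points, vectors and weights satisfying (3.1–2). For each $c$, the lengths of the two lists are constant for small $t$. After shrinking $U$ they are the same for all $c$. By Lemma 3.2(i) we may assume that everything is defined on $U\times(0,t_1)$.

*Step 2: expansions.* Define

$$d(c)=\lim_{t\to0}\frac{x(c,t)-y(c)}t,\qquad F(c)=f(y(c)),\qquad E(c)=\lim_{t\to0}\frac{f(y(c)+td(c))-F(c)}t.$$

These limits exist by (D1) and are finite, and $|d(c)|=1$. All the points $v_i,w_j$ are within $o(t)$ of $y+td$. Also $0\le s(w_j)\le s(w_j)-s(v_1)=o(t)$, since $s$ is locally Lipschitz. Hence

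$$v_i=y+td+tu,\qquad w_j=y+td+tu,\qquad f(v_i)=F+tE+tu,\qquad s(w_j)=tu. \tag{3.4}$$

Here each occurrence of $u$ denotes a different definable map of $(c,t)$ that tends to $0$ with $t$.

Shrink $U$ and $t_1$ again, using (D3) and Lemmas 3.1 and 3.2. We may then assume that:

- $y,d,F,E$ and all the maps $u$ are $C^1$;
- the chain rule of Lemma 3.1 holds for each $f\circ v_i$ and $s\circ w_j$ throughout $U\times(0,t_1)$;
- for each $c\in U$, every remainder satisfies $\partial_t(tu)=o(1)$ and $D_c(tu)=o(t)$.

For fixed $c$, the vectors $\xi_i,\zeta_j$ and the weights stay bounded as $t\to0$.

*Step 3: differentiation in $t$.* From (3.4) and the chain rule,

$$\langle\xi_i,d\rangle=E+o(1),\qquad\langle\zeta_j,d\rangle=o(1).$$

Add these with the weights $\lambda_i,\mu_j$, use (3.1–2), and let $t\to0$. We get

$$E(c)=\langle c,d(c)\rangle\quad\text{on }U. \tag{3.5}$$

*Step 4: differentiation in $c$.* In the same way,

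$$(Dy+t\,Dd)^T\xi_i=\nabla F+t\nabla E+o(t),\qquad (Dy+t\,Dd)^T\zeta_j=o(t).$$

Add these with the same weights. Since the error in (3.2) is $o(t)$,

$$(Dy+t\,Dd)^Tc=\nabla F+t\nabla E+o(t).$$

Comparing the coefficients of $t$ gives $\nabla E=(Dd)^Tc$. But differentiating (3.5) gives $\nabla E=d+(Dd)^Tc$. Hence $d=0$, which contradicts $|d|=1$. ∎

We call $c$ *regular* for $(f,s)$ if it has the property in Theorem 3.3. For $s\equiv-1$, the infimum of the $h$ for which $x$ is $(c,h)$-balanced is the Goldstein modulus [14] of $f-\langle c,\cdot\rangle$ at $x$. So for almost every $c$ this modulus grows linearly at every critical point.

## 4. Coercive Case

Throughout this section we assume:

(A) $\varphi$ is coercive, and outside some ball $D$ it is either convex or definable.

Convexity outside $D$ has the meaning given in [18]: $\varphi(z)\ge\varphi(x)+\langle\xi,z-x\rangle$ for all $x,z\notin D$ and $\xi\in\partial\varphi(x)$. Under (A), $\ell(x)=\partial\varphi(x)$ for all large $x$. When $m\ge1$, the objective may be any locally Lipschitz function.

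We shall also refer to the growth condition:

(G) There is an $L$ such that $|\xi|\le L\varphi(x)$ for all large $x$ and all $\xi\in\partial\varphi(x)$.

It holds, for instance, if $\varphi$ is coercive and globally Lipschitz.

**Lemma 4.1:** Let $S\subset R^n$ be finite and nonempty, and let $\rho>0$. For $0\le h\le1$ put

$$K(x,h)=\operatorname{hull}\Big(B(x,\rho)\cup\bigcup_{e\in S}\partial\varphi(x+he)\Big).$$

For each $h$ there is an $R$ such that $0\notin K(x,h)$ whenever $|x|\ge R$. If $\varphi$ is convex outside $D$ or satisfies (G), one $R$ serves for all $h$.

**Proof:** The convex case is the argument of [16, 18]. Choose $w$ so that the ball $B'=B(w,\max_{S}|e|)$ misses $D$. For large $x$ and $\xi\in\partial\varphi(x+he)$,

$$\langle\xi,x-w\rangle\ge\varphi(x+he)-\varphi(w+he)\ge\varphi(x+he)-\max_{B'}\varphi>0.$$

Also $\langle z,x-w\rangle>0$ for $z\in B(x,\rho)$. So $0\notin K(x,h)$, uniformly in $h$.

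Now let $\varphi$ be definable outside $D$, and suppose one of the two assertions fails. The set of large norms $|x|$ at which $0\in K(x,h)$, for the given $h$ or for some $h$ respectively, is definable and unbounded. It therefore contains a half line. By (D1) and (D2) there are definable $C^1$ maps $x(t)$, $h(t)$, for large $t$, with

$$|x(t)|=t,\qquad 0\in K(x(t),h(t)).$$

For the first assertion $h(t)$ is constant. We show that $x'(t)$ has positive inner product with all of $K(x(t),h(t))$ for large $t$, which is a contradiction.

Each coordinate of $x'(t)$ has a limit. By l'Hôpital's rule it is the limit of the same coordinate of $x(t)/t$, so $x'$ is bounded. Since $\langle x,x'\rangle=t$, for large $t$ we have

$$\langle z,x'\rangle\ge t-\rho|x'|>0\quad\text{for all }z\in B(x,\rho).$$

Fix $e\in S$ and put $\psi(t)=\varphi(x(t)+h(t)e)$. By Lemma 3.1, for large $t$ and every $\xi\in\partial\varphi(x+he)$,

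$$\langle\xi,x'\rangle=\psi'-h'\langle\xi,e\rangle. \tag{4.1}$$

By coercivity $\psi\to\infty$, so $\psi'>0$ eventually, by (D1). If $h$ is constant, (4.1) is therefore positive.

If $h$ varies and (G) holds, consider the two functions $\psi\,(1+h)^q$ and $\psi\,(1+h)^{-q}$, where $q\ge2L|e|$ is an integer. Both are definable and tend to infinity, so both eventually have positive derivative. Thus

$$\psi'>\frac{q|h'|}{1+h}\,\psi\ge L|e|\,|h'|\,\psi\ge|h'\langle\xi,e\rangle|,$$

and (4.1) is again positive. As $S$ is finite, these inequalities hold for all $e\in S$ at once when $t$ is large. ∎

We shall also need the perturbed problems. For $p=(a,b,c)\in R^n\times R\times R^n$, let $P(p)$ be

$$\min\ g_0(x)-\langle c,x\rangle\quad\text{subject to}\quad g_i(x)\le\langle a,x\rangle+b,\quad i=1,\dots,m. \tag{4.2}$$

Its constraint function is $s_p=s-\langle a,\cdot\rangle-b$. If $m=0$, then $p=c$ and $s_p\equiv-1$.

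**Theorem 4.2:** Let the $g_i$ be locally Lipschitz and let (A) hold.

(i) For every $x_0$ and every $\varepsilon>0$, each layer has finitely many complete simplexes, and the algorithm generates an $\ell$-complete simplex in every level $k\ge1$.

(ii) If $\varphi$ is convex outside $D$ or satisfies (G), the path is bounded for every $x_0$ and every $\varepsilon>0$.

(iii) In all cases, for each $\rho>0$ there are $R$ and $\varepsilon_0>0$ such that the path for $P(p)$ lies in $B(0,R)$ whenever $|x_0|\le\rho$, $\varepsilon\le\varepsilon_0$ and $|p|\le\varepsilon_0$.

In (ii) and (iii) the path has cluster points, and all of them are stationary for the problem being solved.

**Proof:** Let $S=\frac\varepsilon2Z^n\cap B(0,\kappa\varepsilon)$. If $x$ is a vertex of a simplex in layer $k$, all its vertices lie in $x+2^{-k}S$. Apply Lemma 4.1 with this $S$ and the radius $|x_0|+\kappa\varepsilon$. For large $x$, all the labels of the simplex lie in $K(x,2^{-k})$, so the simplex is not complete.

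Each layer thus has finitely many complete simplexes. The path is infinite and does not repeat, so it crosses every level. This proves (i). Under the hypothesis of (ii) the bound on $|x|$ does not depend on $k$, which proves (ii).

For (iii), apply the lemma with $S=\{0\}$ and the radius $\rho+1$. Choose $R>\rho+1$ so large that its conclusion holds on the sphere $\Sigma=\{|x|=R\}$, and that $s>0$ on $\Sigma$ if $m\ge1$. By compactness of $\Sigma$ and upper semicontinuity, there is a $\gamma\in(0,1)$ such that

$$\operatorname{dist}\Big(0,\ \operatorname{hull}\big(B(x,\rho+1)\cup\partial\varphi(B(x,\gamma))\big)\Big)>\gamma\quad\text{for all }x\in\Sigma. \tag{4.3}$$

If $m\ge1$, we may also assume that $s\ge\gamma$ within distance $\gamma$ of $\Sigma$.

Take $\varepsilon_0\le\gamma/\kappa$, and if $m\ge1$ take it so small that $s_p>0$ within distance $\gamma$ of $\Sigma$ for $|p|\le\varepsilon_0$. A simplex containing a point $x\in\Sigma$ lies in $B(x,\gamma)$. Its labels for $P(p)$ are within $\gamma$ of the hull in (4.3), so it is not complete. The path is connected and starts inside $\Sigma$, and therefore stays inside.

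The last assertion is Theorem 2.1. ∎

The convex alternative in (A) recovers the convergence results of [18], where the level sets are taken to be bounded. Problem 1 of the appendix satisfies the hypothesis of (ii) but violates Merrill's condition. Problem 2 shows that coercivity alone does not give (i). Problem 3 shows that (ii) can fail in the definable case without (G).

## 5. The Fixed Point Approach to Definable Programming

We now turn to the rate. The results of this section concern any bounded path, whatever the reason for its boundedness.

### 5.1 General Case

**Theorem 5.1:** Let $g_0,\dots,g_m$ be locally Lipschitz and locally definable. For almost every $p$, every bounded path for $P(p)$ satisfies (i)–(iii) of Theorem 2.2. In particular it converges to a stationary point of $P(p)$ and comes within $\delta$ of it in $O(\log(1/\delta))$ pivots. The exceptional set of $p$ does not depend on the start, the grid or the choice of labels.

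If $0\notin\partial s(x)$ whenever $s(x)\ge0$, the same holds with $a=0$, $b=0$ and almost every $c$.

**Proof:** Consider the following conditions, of which only the last is needed if $m=0$.

(a) $a$ is regular for the pair $(s,-1)$.

(b) $0\notin\partial s_p(x)$ whenever $s_p(x)=0$.

(c) $c$ is regular for the pair $(f,s_p)$.

By Theorem 3.3, (a) holds for almost every $a$, and for each $(a,b)$ condition (c) holds for almost every $c$. By (D4), applied on each ball of integer radius, for each $a$ condition (b) excludes only countably many $b$.

The set of $p$ at which one of the conditions fails is a countable union of definable sets, since $a$ and $b$ may be left as free variables in the definition of a bad pair. It is thus measurable, and it is null by Fubini's theorem.

Fix $p$ satisfying (a)–(c), and let $y$ be stationary for $P(p)$. We show that $y$ is localizing. Let $\sigma$ be a complete simplex of a layer $k\ge1$, lying in a small neighborhood of $y$.

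*Case (i): $s_p(y)>0$.* The label at a vertex $v$ lies in $\partial s(v)-a$. So each vertex of $\sigma$ is $(a,\kappa h_k)$-balanced for the pair $(s,-1)$.

*Case (ii): $s_p(y)<0$.* The label at $v$ lies in $\partial f(v)-c$. So each vertex is $(c,\kappa h_k)$-balanced for $(f,s_p)$, with no points $w_j$.

*Case (iii): $s_p(y)=0$.* By (b) and upper semicontinuity, there are a unit vector $z$ and a $\beta>0$ with $\langle\zeta,z\rangle\ge\beta$ for all $\zeta\in\partial s_p(w)$ and all $w$ near $y$. Let $M>0$ bound $|\xi-c|$ for $\xi\in\partial f(v)$ and $v$ near $y$. Completeness gives

$$\sum\lambda_i(\xi_i-c)+\sum\mu_j\zeta_j=0,\qquad\sum\lambda_i+\sum\mu_j=1,$$

with nonnegative weights. Here the $\xi_i$ are taken at vertices with $s_p\le0$, and the $\zeta_j$ at vertices with $s_p\ge0$. The inner product with $z$ gives $\beta\sum\mu_j\le M\sum\lambda_i$, so $\sum\lambda_i>0$. Dividing by this sum shows that each vertex is $(c,\kappa h_k)$-balanced for $(f,s_p)$, with $\Lambda=M/\beta$.

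In each case (3.3) places $\sigma$ in $B(y,C\kappa h_k)$. So $y$ is localizing, and Theorem 2.2 applies.

Under the hypothesis of the last assertion, with $a=0$ and $b=0$, condition (b) holds and Case (i) does not occur. Only (c) is then needed. ∎

The last assertion covers locally definable convex constraints with a strictly feasible point. For these, only the objective is perturbed.

### 5.2 Piecewise Linear Case

Now let $f$ and $s$ be piecewise linear on locally finite subdivisions of $R^n$. We label a vertex $v$ outside level $0$ by the gradient of an affine piece whose $n$-cell contains $v$. This is a piece of $f$ if $s(v)\le0$, and a piece of $s$ otherwise.

For an $\ell$-complete simplex with vertices $v^0,\dots,v^n$, let $A_0,\dots,A_n$ be these affine functions. Let $I$ index the pieces of $f$ and $J$ the pieces of $s$. Consider the following $n+1$ linear equations in $(x,\theta)$:

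$$\begin{aligned}&A_i(x)=\theta\ \ (i\in I),\quad A_j(x)=0\ \ (j\in J)&&\text{if }I\ne\emptyset,\\ &A_j(x)=\theta\ \ (j\in J)&&\text{if }I=\emptyset.\end{aligned} \tag{5.1}$$

**Theorem 5.2:** With these data and labels, suppose $0\notin\partial s(x)$ whenever $s(x)=0$. Then every bounded path for the unperturbed problem satisfies (i)–(iii) of Theorem 2.2. For all but finitely many of its simplexes, (5.1) has a unique solution, whose $x$-part is exactly the limit $\bar x$.

**Proof:** Let $y$ be stationary. Choose a ball $V$ about $y$ such that every cell meeting $V$ contains $y$, and such that $s$ has constant sign on $V$ if $s(y)\ne0$. Consider a complete simplex of a layer $k\ge1$ in $V$, with affinely independent labels. If $I$ and $J$ are both nonempty, then $s(y)=0$. So in every case $y$ solves (5.1), with $\theta=f(y)$ or $\theta=s(y)$.

The system is nonsingular. If $I$ or $J$ is empty, this is the affine independence of the labels. Otherwise let $(z,\theta)$ solve the homogeneous system, and let $\lambda$ be convex weights with $\sum\lambda_i\nabla A_i=0$. The inner product with $z$ gives $\theta\sum_{I}\lambda_i=0$. Here $\sum_I\lambda_i>0$, since $\nabla A_j\in\partial s(y)$ for $j\in J$ and $0\notin\partial s(y)$. Thus $\theta=0$. Then $z$ is orthogonal to all the labels, which span $R^n$, and so $z=0$.

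Let $M$ be a Lipschitz constant on $V$ for $f$, $s$ and their pieces that meet $V$. If $i\in I$ and $j\in J$, then $0<s(v^j)\le s(v^j)-s(v^i)\le M\kappa h_k$. It follows that any vertex $v$, with $\theta=f(v)$ or $\theta=s(v)$, satisfies each equation of (5.1) to within $2M\kappa h_k$.

Only finitely many systems (5.1) arise in $V$, so their inverses are uniformly bounded. Hence $|v-y|\le Ch_k$, and $y$ is localizing for these labels. Theorem 2.2 applies. Its limit $\bar x$ solves (5.1) once the path stays in the corresponding $V$. ∎

If $\varphi$ is coercive and has finitely many pieces, it is semialgebraic and satisfies (G). Theorem 5.2 then applies from every start and on every initial grid.

## 6. Computational Considerations

The number $\varepsilon_0$ of Theorem 4.2(iii) need not be known. Fix any $\varepsilon>0$ and $R_0>0$. For $j=0,1,2,\dots$, run the algorithm from $x_0$ with initial grid size $2^{-j}\varepsilon$. Abandon the run, and go on to the next $j$, if the path leaves $B(x_0,2^jR_0)$.

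**Theorem 6.1:** Let the $g_i$ be locally Lipschitz and let (A) hold. For every $x_0$, $\varepsilon$ and $R_0$, only finitely many runs are abandoned. The last run is bounded, and all its cluster points are stationary.

If the $g_i$ are also locally definable, then for each $x_0$ there is an $\varepsilon_0>0$ with the following property. For almost every $p$ with $|p|\le\varepsilon_0$, the procedure applied to $P(p)$ converges to a stationary point of $P(p)$, and comes within $\delta$ of it in $O(\log(1/\delta))$ pivots in all.

**Proof:** Take $R$ and $\varepsilon_0$ from Theorem 4.2(iii), with $\rho>|x_0|$, and let $|p|\le\varepsilon_0$. Run $j$ cannot be abandoned once $2^{-j}\varepsilon\le\varepsilon_0$ and $2^jR_0\ge R+|x_0|$. The abandoned runs thus take finitely many pivots in all, and the last run is bounded. Theorems 2.1 and 5.1 now apply. ∎

Reaching level $k$ takes at least $k$ pivots, so the bound $N_0+Nk$ has the best possible order for this algorithm. It also fits the experience reported in [18]. After the first grid, the counts for each halving lie between 400 and 1,081 in Table A.2 there, and between 244 and 667 in Table A.3. We have made no new experiments.

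The counts assume exact arithmetic. We have not estimated $N_0$, $N$ or $C'$, and the bound our proof gives for $N$ is at least exponential in $n$. In this respect the local result of [5] is stronger. As in [18], the stationary point found need not be a local minimum, and it may be an infeasible critical point of $s$.

## REFERENCES

[1] Allgower, E.L. and K. Georg, *Numerical Continuation Methods: An Introduction*, Springer, 1990.

[2] Awoniyi, S.A. and M.J. Todd, "An Efficient Simplicial Algorithm for Computing a Zero of a Convex Union of Smooth Functions," *Mathematical Programming*, 25 (1983), 83–108.

[3] Bolte, J., A. Daniilidis, A.S. Lewis and M. Shiota, "Clarke Subgradients of Stratifiable Functions," *SIAM Journal on Optimization*, 18 (2007), 556–572.

[4] Clarke, F.H., "Generalized Gradients and Applications," *Transactions of the American Mathematical Society*, 205 (1975), 247–262.

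[5] Davis, D. and L. Jiang, "A Local Nearly Linearly Convergent First-Order Method for Nonsmooth Functions with Quadratic Growth," arXiv:2205.00064.

[6] van den Dries, L., *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[7] van den Dries, L. and C. Miller, "Geometric Categories and O-minimal Structures," *Duke Mathematical Journal*, 84 (1996), 497–540.

[8] Drusvyatskiy, D., A.D. Ioffe and A.S. Lewis, "Generic Minimizing Behavior in Semialgebraic Optimization," *SIAM Journal on Optimization*, 26 (2016), 513–534.

[9] Eaves, B.C. and R. Saigal, "Homotopies for Computation of Fixed Points on Unbounded Regions," *Mathematical Programming*, 3 (1972), 225–237.

[10] Gebken, B. and M. Ulbrich, "Superlinear Convergence in Nonsmooth Optimization via Higher-Order Cutting-Plane Models," arXiv:2603.23236.

[11] Grimmer, B. and Z. Jia, "Goldstein Stationarity in Lipschitz Constrained Optimization," arXiv:2310.03690.

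[12] Hà, H.V. and T.S. Phạm, "Global Optimization of Polynomials Using the Truncated Tangency Variety and Sums of Squares," *SIAM Journal on Optimization*, 19 (2008), 941–951.

[13] Josz, C. and L. Lai, "Global Stability of First-Order Methods for Coercive Tame Functions," arXiv:2308.00899.

[14] Kong, S. and A.S. Lewis, "Lipschitz Minimization and the Goldstein Modulus," arXiv:2405.12655.

[15] Lewis, A.S. and F.M. Pirani, "Strong Growth and Goldstein Subgradients in Piecewise Smooth Optimization," arXiv:2608.20642.

[16] Merrill, O.H., *Applications and Extensions of an Algorithm that Computes Fixed Points of Certain Upper Semi-Continuous Point to Set Mappings*, Ph.D. Dissertation, University of Michigan, 1972.

[17] Saigal, R., "On the Convergence Rate of Algorithms for Solving Equations that are Based on Methods of Complementary Pivoting," *Mathematics of Operations Research*, 2 (1977), 108–124.

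[18] Saigal, R., "The Fixed Point Approach to Nonlinear Programming," Discussion Paper No. 308, Northwestern University, 1977.

[19] Todd, M.J., *The Computation of Fixed Points and Applications*, Springer, 1976.

## APPENDIX

The four problems below are unconstrained. Points of the plane are written $(x,y)$. In Problems 3 and 4 the grid origin has second coordinate $\varepsilon/3$. Every vertex in level $k$ then has $|y|\ge h_k/3$, and every vertex in layer $k$ has $|y|\ge h_k/6$.

### Problem 1

*Theorem 4.2 goes beyond Merrill's condition.* Rosenbrock's function

$$f=(1-x)^2+100(y-x^2)^2$$

is a coercive polynomial. Since $|x|\le1+\sqrt f$ and $|y-x^2|\le\sqrt f/10$, it satisfies (G). So the algorithm converges to the only stationary point $(1,1)$, from every start and on every grid.

On the curve $y=x^2+1$, however, $\nabla f=(-398x-2,\,200)$. For every fixed $w$,

$$\langle\nabla f,(x,y)-w\rangle=-198x^2+O(|x|),$$

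which is negative for large $x$.

### Problem 2

*Coercivity alone does not suffice.* Let $n=1$ and

$$f(x)=\sqrt{1+x^2}-\frac{h_1}{\pi}\sin\frac{2\pi(x-o)}{h_1}.$$

This function is smooth, coercive and globally Lipschitz. But $f'<0$ at every vertex of level $1$. That level has no complete simplex, so the path never leaves layer $0$.

### Problem 3

*For a coercive semialgebraic $C^1$ objective, the path can tend to infinity while crossing every level.* Take $\varepsilon=1/(2\kappa)$, so that $\kappa h_1=1/4$, and fix any admissible $x_0$. Put $u=xy$, $U=156\kappa^2$, $\alpha=(1+U^2)^{-3}$, and

$$q(x,y)=\frac{x^2}{(1+u^2)^2}+\alpha(x^2+y^2).$$

Then

$$q_x=2x\Big(\frac{1-u^2}{(1+u^2)^3}+\alpha\Big),\qquad q_y=2y\Big(\alpha-\frac{2x^4}{(1+u^2)^3}\Big).$$

On $\Omega=\{x\ge1,\ |u|\le U\}$, the derivative $q_y$ has the sign of $-y$. There, $q_x>0$ if $|u|\le1$, and $q_x<0$ if $|u|\ge2$. For $k\ge1$ define the following subsets of $\Omega$:

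$$B_k=\Big[\frac1{2\kappa h_k},\frac{13}{h_k}\Big]\times[-2\kappa h_k,2\kappa h_k],\qquad Q=[2,312\kappa^2]\times[-\tfrac12,\tfrac12].$$

We first observe:

(∗) If a complete simplex of layer $k\ge1$ has its vertices in $\Omega$ and is labeled by $\nabla q$, then all points within $\kappa h_k$ of it lie in $B_k$.

Indeed, the simplex has vertices on both sides of $y=0$, so $|y|\le\kappa h_k$ on it. It has a vertex with $|u|>1$, hence with $x>1/(\kappa h_k)$. It also has a vertex with $|u|<2$, hence with $x<12/h_k$. Since $\kappa h_k\le1/4$, (∗) follows.

The set $T=Q\cup\bigcup_k B_k$ is closed. If $B_k$ contains a vertex of level $1$, then $2\kappa h_k\ge h_1/3$, and so $B_k\subset Q$. Thus all the level $1$ vertices of $T$ lie in $Q$.

We now alter $q$ away from $T$, so as to lead the path into $Q$. Let $z=(3,0)$, and take $\rho$ very large, with $Q$ and $x_0$ in $B(z,\rho/2)$. Let $\theta(t)$ equal $\pi$ for $t\le\rho$, equal $0$ for $t\ge2\rho$, and be linear in between. At each level $1$ vertex $v\in B(z,4\rho)\setminus Q$, prescribe as gradient the vector $v-z$ rotated through the angle $\theta(|v-z|)$.

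These finitely many gradients are obtained by adding to $q$ terms of the form

$$\langle w_v,\cdot-v\rangle\,\max\{0,\,1-|\cdot-v|^2/\tau^2\}^2.$$

We take $\tau$ so small that their supports are disjoint and miss $T$. The resulting function $f$ is coercive, semialgebraic and $C^1$, and $\nabla f=\nabla q$ on $T$.

For large $\rho$, no simplex of layer $0$ meeting the circle $|v-z|=3\rho$ is complete, since its labels are nearly parallel.

Next, a complete simplex of level $1$ in $B(z,3\rho)$ lies in $Q$. To see this, note that it lies in $B(z,\rho)$, since otherwise its labels are again nearly parallel. So its labels are $\nabla q(v)$ in $Q$ and $z-v$ outside $Q$. Their second coordinates have the sign of $-y$. The simplex therefore crosses $y=0$, and $|y|\le1/4$ on it. If it had a vertex to the left of $Q$, all its labels would have positive first coordinate. If it had one to the right of $Q$, all would have negative first coordinate. Both are impossible.

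It follows by induction that each $\sigma_j$ either is in layer $0$ and inside $B(z,3\rho)$, or is in a layer $k\ge1$ with its vertices in $T$. Indeed, let $k$ be a common layer of $\sigma_j$ and $\sigma_{j+1}$.

- If $k\ge1$, the vertices of $\sigma_j$ are in $T$, by the induction hypothesis and the preceding paragraph. Then (∗) gives $\sigma_{j+1}\subset B_k$.
- If $k=0$, then $\sigma_j$ lies in $B(z,3\rho)$, since the level $1$ vertices of $T$ lie in $Q$. The simplex $\sigma_{j+1}$ meets $\sigma_j$ and cannot meet the circle, so it too lies in that ball.

By (∗), the simplexes of the path in layer $k\ge1$ lie in $B_k$. By Theorem 4.2(i) the layer tends to infinity. So the path tends to infinity.

### Problem 4

*The perturbation in Theorem 5.1 is needed.* Let

$$f=y^2(1+x+x^2)+x^4.$$

This polynomial is coercive and satisfies (G), and its only stationary point is the origin. By Theorem 4.2(ii) the path converges to the origin.

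Let $d_j$ be the largest norm of a vertex of $\sigma_j$, and let $\delta<\min(1/8,\varepsilon/12)$. Then $d_0>2\delta$. Suppose $d_j\le2\delta$, and let $k$ be a common layer of $\sigma_{j-1}$ and $\sigma_j$. The vertices in layer $0$ have $|y|\ge\varepsilon/6$, so $k\ge1$.

Some vertex of $\sigma_j$ has $f_x=y^2(1+2x)+4x^3\le0$. At that vertex,

$$h_k^2/72\le y^2(1+2x)\le4|x|^3\le32\delta^3.$$

So $h_k\le48\delta^{3/2}$, and $d_{j-1}\le d_j+48\kappa\delta^{3/2}$. Counting backward from the first $j$ with $d_j\le\delta$, we see that at least $\delta^{-1/2}/(48\kappa)$ pivots are needed to produce a simplex in $B(0,\delta)$.
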